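# On the Limits of Label Noise Tolerance in the Feature Learning Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Han et al. (2025) describe two stages in the training of a two-layer ReLU CNN on noisy labels. The network first learns the signal, and then memorizes the wrong labels while its signal coefficients stay nonnegative. Their proof covers flip rates below 1%. We determine how far this picture extends on nearly orthogonal noise patches. With $n$ samples and width $m\ge\log_2 n+C$, the signal survives every flip rate below $1/3$, even if the flips are adversarial. Both numbers are sharp. We add a faint, correctly oriented feature to the noise patches and flip labels uniformly at random. If the flip rate exceeds $1/3$, then *Stage II reverses the signal*: the test error on fresh samples moves from $e^{-\Omega(d/n)}$ to $1-e^{-\Omega(d/n)}$, although the training data are fitted perfectly. The same reversal occurs at arbitrarily small flip rates $\tau$ once $m\le\log_2(\tau n)-C$.

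## 1. Introduction

Networks trained on noisy labels tend to learn useful patterns before they memorize the errors. Han et al. (2025) explained this order of events for a two-layer CNN on signal-noise data. In Stage I the network learns the signal. In Stage II it fits the mislabeled samples through their noise patches, and it then errs on some test inputs that reuse those patches.

Their account of Stage II rests on the signal coefficients never becoming negative (their Proposition 5.2). The model allows any flip rate below $1/2$, but the proof takes rates below $0.006$ and width $C\log n$ for an unspecified $C$. One might expect these restrictions to be technical. Correct labels are the majority, and linear maximum-margin classifiers tolerate every rate below $1/2$ on high-dimensional mixtures (Hashimoto et al., 2025). This leads to our question:

> *How much label noise can the learned signal survive, and at what width?*

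| Width | Label noise | Test error, Stage I | Test error, Stage II | Result |
|---|---|---|---|---|
| $m\ge\log_2 n+C$ | adversarial, $\tau<1/3$ | near 0 | near 0 | Theorem 4.2 |
| $m\ge\log_2 n+C$ | random, $1/3<\tau<1/2$ | near 0 | **near 1** | Theorem 4.3 |
| $m\le\log_2(\tau n)-C$ | random, any small $\tau$ | near 0 | **near 1** | Theorem 4.4 |

*Table 1. The first row holds for all nearly orthogonal patches. The other two hold for one explicit perturbation of Gaussian patches.*

**Our main contributions.**

- *A guarantee up to one third.* For every constant value of $n\cdot\mathrm{SNR}^2$, all signal coefficients grow logarithmically in time whenever $\tau<1/3$ and $m\ge\log_2n+C$.
- *A matching example for the noise rate.* Above $1/3$, gradient descent can learn the correct classifier and then replace it by its negative.
- *A matching example for the width.* Slightly below width $\log_2 n$, the tolerable rate drops to zero.

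## 2. Related Work

**Feature Learning Theory.** We use the signal-noise decomposition of Cao et al. (2022). Kou et al. (2023) extended it to ReLU CNNs with flip rate at most $1/C$. From their work we borrow the persistence of active neurons and the use of Gaussian concentration for the test error. Comparing loss derivatives across samples goes back to Chatterji and Long (2021). Dana et al. (2025) showed that logarithmic width suffices to fit weakly correlated data, and that on orthogonal data it is also necessary, since each sample needs an active neuron.

**Label Noise Theories.** Frei et al. (2022) allow adversarial flips below an unspecified rate for smooth leaky ReLU networks. Frei et al. (2023) show that a weighted average of the samples, with weight ratio at most $R$, tolerates rates below $1/(2R)$. The idea that unequal sample weights govern noise tolerance comes from there.

The closest precursor of our mechanism is George et al. (2023), who study fully connected networks with hinge loss and a small corrupted fraction. They observe that clean points activate almost all neurons of their label, while corrupted points rely on neurons acquired at the start. Their harmful overfitting result, an error of at least $1/8$, is caused by a weak signal. Long and Servedio (2010) showed that random flips can reduce convex potential boosters to chance. Recent analyses of early stopping under label noise treat linear and kernel models (Buna et al., 2026; Boncoraglio and Zdeborová, 2026).

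*In comparison*, we give matching bounds in both the noise rate and the width. The failure we exhibit is a complete reversal of a signal that the network had already learned.

## 3. Problem Setup

**Data.** Each input is $\mathbf x_i=[y_i\boldsymbol\mu,\boldsymbol\xi_i]\in\mathbb R^{2d}$, where the true labels $y_i$ are independent uniform signs. The observed label is $\tilde y_i$, and $\omega_i=y_i\tilde y_i$. A sample is *clean* if $\omega_i=1$ and *noisy* otherwise. "Class $j$" refers to the true label.

**Network and Training.** As in Han et al. (2025), $f(\mathbf W,\mathbf x)=\phi(\mathbf x^{(1)})+\phi(\mathbf x^{(2)})$, where
$$\phi(\mathbf u)=\frac1m\sum_{r=1}^m\big[\sigma(\langle\mathbf w_{1,r},\mathbf u\rangle)-\sigma(\langle\mathbf w_{-1,r},\mathbf u\rangle)\big].$$
Here $\sigma$ is the ReLU, with $\sigma'(0)=1/2$. The weights start from $\mathcal N(0,\sigma_0^2\mathbf I)$, independently of the inputs. We run $T^*$ steps of gradient descent with step size $\eta$ on the average logistic loss $L_S$. Put
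$$\kappa=\sigma_\xi^2d,\qquad \lambda=\frac{n\|\boldsymbol\mu\|^2}{\kappa}=n\cdot\mathrm{SNR}^2,\qquad h=\frac{\eta\kappa}{nm},\qquad \alpha_t=\log(1+ht),\qquad \iota=\log(nmhT^*).$$

**Nearly Orthogonal Patches.** We call the patches *nearly orthogonal* if, for all $i,k$,
$$|\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle-\kappa\mathbb 1(i=k)|\le 3\iota^2\kappa/\sqrt d,\qquad |\langle\boldsymbol\xi_i,\boldsymbol\mu\rangle|\le\iota\sigma_\xi\|\boldsymbol\mu\|.\tag{1}$$
Independent $\mathcal N(0,\sigma_\xi^2\mathbf I)$ patches satisfy (1) with high probability.

**The Faint-Feature Model.** Let $\vartheta=\iota^2/\sqrt d$. Fix $\mathbf v$ with $\kappa/2\le\|\mathbf v\|^2\le2\kappa$ and $|\langle\mathbf v,\boldsymbol\mu\rangle|\le\iota\sigma_\xi\|\boldsymbol\mu\|$. Flip each label independently with probability $\tau$, and set
$$\boldsymbol\xi_i=\sqrt\vartheta\,\chi_i\mathbf v+\sqrt{1-\vartheta}\,\boldsymbol\zeta_i,\qquad \boldsymbol\zeta_i\sim\mathcal N(0,\sigma_\xi^2\mathbf I)\text{ independent}.\tag{2}$$
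Our main choice is $\chi_i=y_i$, so the added feature points to the correct label. The proofs also cover $\chi_i=\omega_i$. In that version the patch is independent of the true label, and the label noise is data-dependent.

If $\mathbf v$ is itself drawn from $\mathcal N(0,\sigma_\xi^2\mathbf I)$, it meets the requirements with high probability. Each training sample then has *exactly* the distribution of Han et al. (2025), and only independence across samples is relaxed.

**Evaluation.** The test error is $L^{0-1}(\mathbf W)=\mathbb P(yf(\mathbf W,[y\boldsymbol\mu,\boldsymbol\xi])<0)$. The patch $\boldsymbol\xi$ is a fresh draw from either $\mathcal N(0,\sigma_\xi^2\mathbf I)$ or (2), and our results hold for both. Unlike Han et al. (2025), we do not reuse training patches at test time.

**Signal-Noise Decomposition.** The iterates have the form
$$\mathbf w_{j,r}^{(t)}=\mathbf w_{j,r}^{(0)}+j\gamma^{(t)}_{j,r}\frac{\boldsymbol\mu}{\|\boldsymbol\mu\|^2}+\frac1\kappa\sum_{i}j\tilde y_i\rho^{(t)}_{j,r,i}\boldsymbol\xi_i,\qquad\rho^{(t)}_{j,r,i}\ge0.\tag{3}$$
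A positive $\gamma_{j,r}$ means that the filter has learned the signal with the correct sign.

## 4. Main Results

Fix $\lambda>0$, a failure probability $\delta\in(0,1)$ and a noise rate $\tau$. All constants depend only on these three quantities. In Theorem 4.4 they do not depend on $\tau$.

**Condition 4.1.** For a sufficiently large constant $C$:

1. $d\ge Cn^2\iota^{10}$ and $n\ge C\log(2m)$.
2. $0<\sigma_0\le C^{-1}\sqrt n/(\sigma_\xi d)$ and $h\le1/C$.
3. $hT^*\ge n^C$.

In the faint-feature model we also take the step size small enough that $h\le\sigma_0\sqrt\kappa$.

**Remarks on Condition 4.1.** Up to logarithmic factors, the first two items follow from the condition of Han et al. (2025). The third makes training long enough to interpolate. The width is left free.

### 4.1 The Signal Survives Below One Third

**Stage I. The Signal Is Learned in Every Regime.**

**Proposition 4.1.** *In the setting of each of Theorems 4.2–4.4, there is $T_1=\Theta(1/h)$ such that, with probability at least $1-\delta$,*
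$$L^{0-1}(\mathbf W^{(T_1)})\le e^{-cd/n}.$$
*If $\lambda(1-2\tau)\ge3$, then on the same event the loss at time $T_1$ is below $\log2$ on every clean sample and above $\log2$ on every noisy sample.*

**Stage II. The Signal Keeps Growing.** We say that training *interpolates* if, at some $t^*\in[T^*/2,T^*]$, all observed labels are fitted and $L_S=O(\iota/(hT^*))$.

**Theorem 4.2.** *Assume Condition 4.1, nearly orthogonal patches, $\tau<1/3$ and $m\ge\log_2n+C$. With probability at least $1-\delta$, the following holds for every way of flipping at most a $\tau$ fraction of each class. Training interpolates, and for all $t\in[T_1,T^*]$,*
$$\min_{j,r}\gamma_{j,r}^{(t)}\ge c\,\alpha_t,\qquad L^{0-1}(\mathbf W^{(t)})\le e^{-cd/n}.$$

**Insights from Theorem 4.2.** The flips may depend on both the data and the initialization, which addresses a limitation raised by Han et al. (2025). In this range memorization is harmless on fresh inputs, so the reuse of patches is essential to their lower bound on the test error.

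### 4.2 The Signal Is Reversed Above One Third

**Theorem 4.3.** *Assume Condition 4.1, the faint-feature model, $1/3<\tau<1/2$ and $m\ge\log_2n+C$. There is $T_2=\Theta(1/h)$ such that, with probability at least $1-\delta$, training interpolates and, for all $t\in[T_2,T^*]$,*
$$\max_{j,r}\gamma_{j,r}^{(t)}\le-c\,\alpha_t,\qquad L^{0-1}(\mathbf W^{(t)})\ge1-e^{-cd/n}.\tag{4}$$

**Insights from Theorem 4.3.** The patches (2) are nearly orthogonal, so the constant $1/3$ in Theorem 4.2 is optimal for every $\lambda$. Since $T_2=O(T_1)$, missing the early stopping time by a constant factor can turn an almost perfect classifier into its negative.

### 4.3 Narrow Networks Tolerate No Constant Noise Rate

**Theorem 4.4.** *There are constants $\tau_0,B>0$ with the following property. Assume Condition 4.1, the faint-feature model, $\tau\le\tau_0$ and $m\le\log_2(\tau n)-C$. With probability at least $1-\delta$, training interpolates and (4) holds for all $t\le T^*$ with $ht\ge(2^m/\tau)^B$.*

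**Insights from Theorem 4.4.** The width in Theorem 4.2 is optimal up to an additive constant. The rate $\tau$ may vanish with $n$: at constant width, a bounded expected number of random flips is enough. The narrow network still reaches negligible training loss, so the final loss does not reveal the failure.

## 5. Proof Sketch

This section is informal. Complete proofs are in the appendices.

**Technical Novelty.** Call $\langle\mathbf w_{\tilde y_i,r},\boldsymbol\xi_i\rangle$, for $r\in[m]$, the *gates* of sample $i$. Earlier CNN analyses use the fact that a constant fraction of the gates stay open. We also control the gates that start closed, throughout training.

**Slow Samples Carry More Weight.** Let $D_i$ be the accumulated loss derivative of sample $i$. The signal coefficient is essentially proportional to $\sum_i\omega_iD_i$. A sample with a fraction $a$ of open gates gains margin $aD_i$ from its own patch. Its weight in the sum is therefore proportional to $1/a$.

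In a wide network $a$ lies essentially in $[1/2,1]$. In the worst case noisy samples count twice, and the sum has the sign of $(1-\tau)-2\tau$. This gives the threshold $1/3$.

**Reaching the Worst Case.** The faint feature barely affects the output, but it dominates the motion of closed gates. It opens them for clean samples and keeps them closed for noisy ones. We show that its coefficient stays positive even after the main signal changes sign.

**Narrow Networks.** About $\tau n2^{-m}$ noisy samples start with no open gate, and the faint feature keeps them that way. They can be fitted only by reversing the signal. All other samples can be memorized, so they eventually stop resisting.

## 6. Conclusion and Limitations

On nearly orthogonal patches, the worst-case noise tolerance of this CNN is $1/3$ above width $\log_2n$ and zero below it. Beyond these limits, Stage II can reverse the feature learned in Stage I.

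**Limitations.** Our examples use the perturbation (2). They rule out stronger guarantees based on (1), or on the distribution of a single sample. They do not settle the case of exactly independent isotropic patches with $\tau\ge1/3$ or small width. We do not treat $\tau=1/3$, the bounded window of widths around $\log_2n$, or narrow networks with $\tau>\tau_0$. We report no experiments.

---

## A. Preliminary Lemmas

**Conventions.** The constants $c$, $B$ and those in $O(\cdot)$ may change between lines. A small constant $\varepsilon$ is fixed after all of them, and $C$ is fixed last. Thus $h$, $1/n$, $1/\iota$ and $n\iota^5/\sqrt d$ are as small as needed in terms of $\varepsilon$. We write $\Delta X=X^{(t+1)}-X^{(t)}$ and omit the time index when it is clear.

We repeatedly use a *barrier argument*. Suppose a sequence has increments $O(h)$ and cannot increase while it is above a level $B$. Then it never exceeds the larger of $B$ and its initial value by more than $O(h)$.

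Define
$$z_{j,r,i}=\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle,\qquad b_{j,r}=j\langle\mathbf w_{j,r},\boldsymbol\mu\rangle,\qquad \beta=4\sigma_0\sqrt{\kappa\iota}\le4C^{-1}\sqrt{n\iota/d}.$$
The gates of sample $i$ are $z_{\tilde y_i,r,i}$, $r\in[m]$. Let $a_i$ be the fraction that are initially positive, and put $\tilde a_i=\max(a_i,1/m)$. We use three further terms:

- A gate is *locked* if its initial value is below $-\beta/\iota^2$.
- A sample is *typical* if $a_i\ge1/2-\varepsilon$ and at most $(1/2+\varepsilon)m$ of its gates are unlocked.
- A noisy sample is *dead* if all its gates are locked.

**Lemma A.1.** *With probability at least $1-\delta$, the following hold. Items 1–3 hold for all choices of observed labels.*

1. *Each class has $(1/2\pm\varepsilon)n$ samples. Also $|z^{(0)}_{j,r,i}|,|b^{(0)}_{j,r}|\le\beta$ and $\|\mathbf w^{(0)}_{j,r}\|\le\sqrt{n/\kappa}$.*
2. *$\min_i\tilde a_i\ge1/(32\iota)$ and $\frac1n\sum_i\tilde a_i^{-2}=O(1)$.*
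3. *If $m\ge\log_2n+C$, then all $a_i>0$ and $\frac1n\sum_{i\ \mathrm{atypical}}a_i^{-1}\le\varepsilon$.*

*In the faint-feature model, moreover:*

4. *Condition (1) holds, and $\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle=\vartheta\chi_i\chi_k\|\mathbf v\|^2+O(\kappa\sqrt{\iota/d})$ for $i\ne k$.*
5. *Each class has $(\frac{1-\tau}2\pm\varepsilon)n$ clean and $(\frac\tau2\pm\varepsilon)n$ noisy samples. For each $(j,r)$, among the samples with $\tilde y_i=j$, at least $(\frac{1-\tau}4-\varepsilon)n$ are clean with gate $r$ initially positive, and at most $(\frac\tau4+\varepsilon)n$ are noisy with gate $r$ unlocked.*
6. *If $m\le\log_2(\tau n)-C$, then $\frac1n\sum_{i\ \mathrm{noisy}}\tilde a_i^{-2}=O(\tau)$. Class $j$ has $np_j$ dead samples, where $p_j\ge\tau2^{-m}/8$, and at most $\varepsilon np_j$ other noisy samples with $a_i=0$.*

*Proof.* Items 1 and 4 follow from Hoeffding's inequality, Gaussian and chi-square tail bounds, and a union bound.

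Given the patches, for either value of $\tilde y_i$ we have $ma_i\sim\mathrm{Bin}(m,1/2)$. Each gate starts in $[-\beta/\iota^2,0]$ with probability $O(\iota^{-3/2})$. By Hoeffding's inequality,
$$\mathbb P(a_i<\tfrac14)\le e^{-m/8},\qquad \mathbb E\,\tilde a_i^{-2}\le16+m^2e^{-m/8},\qquad \mathbb E[\tilde a_i^{-1};\ i\text{ atypical}]\le2me^{-\varepsilon^2m/2}.$$
Also $\mathbb P(a_i=0)=2^{-m}$. Sum over $i$ and both labels, and apply Markov's inequality. This gives items 2 and 3, where the first claim of item 2 is trivial if $m\le32\iota$. Summing only over noisy samples gives the first claim of item 6.

For item 5, condition on $\mathbf W^{(0)}$. With high probability, every filter satisfies $|\langle\mathbf w^{(0)},\mathbf v\rangle|\le\beta$ and $\|\mathbf w^{(0)}\|\ge\sigma_0\sqrt d/2$. The samples are independent. Given its labels, each gate is Gaussian with mean at most $O(\sqrt{\vartheta\iota})$ standard deviations from zero. Apply Hoeffding's inequality and $n\ge C\log(2m)$.

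For the rest of item 6, each class has between $\tau n/4$ and $\tau n$ noisy samples with high probability. Condition on the data and note that $m\le2\iota$. A noisy sample is dead with probability $2^{-m}(1-O(\iota^{-1/2}))$. By (1), two noisy samples of the same class are both dead with probability at most
$$\big(\tfrac14+O(\iota^2/\sqrt d)\big)^m=4^{-m}(1+O(\iota^{-1/2})).$$
Since $\tau n2^{-m}\ge2^C$, Chebyshev's inequality gives the bound on $p_j$. The expected number of non-dead noisy samples with $a_i=0$ is $O(\iota^{-1/2})\tau n2^{-m}$, and Markov's inequality finishes the proof. ∎

From now on we work on this event.

## B. Analysis of the Dynamics

### B.1 Coefficient Iteration

Let $g(z)=1/(1+e^z)$. The function $\log g$ is decreasing and 1-Lipschitz. Set
$$g_i=g(\tilde y_if(\mathbf W,\mathbf x_i)),\qquad A_j=\frac\lambda n\sum_{i:y_i=j}\omega_ig_i.$$
Gradient descent gives (3), with coefficients that start at zero and satisfy
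$$\Delta\rho_{j,r,i}=hg_i\sigma'(z_{j,r,i}),\qquad\Delta\gamma_{j,r}=h\big[\sigma'(b_{j,r})A_j+\sigma'(-b_{j,r})A_{-j}\big].\tag{5}$$
In particular, $\Delta\gamma_{j,r}$ is a convex combination of $hA_1$ and $hA_{-1}$, and $|\Delta\gamma_{j,r}|\le\lambda h\le\varepsilon$. Define
$$D_i^{(t)}=\sum_{s<t}hg_i^{(s)},\qquad H_j^{(t)}=\sum_{s<t}hA_j^{(s)},\qquad N_i=\frac1m\sum_r\rho_{\tilde y_i,r,i},$$
$$\Gamma_j=\frac1m\sum_r\big[\sigma(\gamma_{j,r}-2\varepsilon)-\sigma(-\gamma_{-j,r}-2\varepsilon)\big],\qquad M_i=N_i+\omega_i\Gamma_{y_i}.$$
Call $t$ *controlled* if all $\rho$ and $|\gamma|$ are at most $\iota^3$ up to time $t$. Since $\rho\le ht$ and $|\gamma|\le\lambda ht$, every $t\le2/h$ is controlled.

**Lemma B.1.** *At controlled times:*

1. *$|z_{j,r,i}-j\tilde y_i\rho_{j,r,i}|\le\varepsilon$ and $|b_{j,r}-\gamma_{j,r}|\le\varepsilon$.*
2. *$j\phi(j\boldsymbol\mu)=\Gamma_j+O(\varepsilon)$ and $\tilde y_if(\mathbf W,\mathbf x_i)=M_i+O(\varepsilon)$. Hence $g_i=(1+O(\varepsilon))g(M_i)$.*
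3. *$\Delta\gamma_{j,r}$ equals $hA_j$ if $\gamma_{j,r}>\varepsilon$, and $hA_{-j}$ if $\gamma_{j,r}<-\varepsilon$. Also $\Delta\Gamma_j=\theta hA_j$ for some $\theta\in[0,2]$, which may depend on $j$ and $t$.*
4. *A gate that is nonnegative at some $t\le1/h$ is positive at all later controlled times. Hence $a_ihg_i\le\Delta N_i\le hg_i$.*

*Proof.* By (1) and (3), both errors in item 1 are at most $\beta+O(n\iota^5/\sqrt d)$. Item 2 follows by substitution, because $\rho\ge0$ and $\sigma$ is 1-Lipschitz.

The first claim of item 3 follows from item 1 and (5). The term $\sigma(\gamma_{j,r}-2\varepsilon)$ can change only if $\gamma_{j,r}>\varepsilon$ before the step. It then changes by $hA_j$ times a number in $[0,1]$. The same holds for $-\sigma(-\gamma_{-j,r}-2\varepsilon)$, which can change only if $\gamma_{-j,r}<-\varepsilon$.

For $t\le2/h$, item 2 gives $g_i\ge c$. By (1), a nonnegative gate then increases by at least $h(g_i/4-\varepsilon)>0$. Its coefficient therefore exceeds $c/2$ by time $2/h$. Coefficients $\rho$ never decrease, so item 1 keeps the gate positive afterwards. ∎

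### B.2 Scale of Coefficients

**Proposition B.2.** *Suppose that either*

- *$m\ge\log_2n+C$, or*
- *$m\le2\iota$ and each gate of each clean sample is nonnegative at some $t\le1/h$.*

*Then every $t\le T^*$ is controlled, and*
$$|\Gamma_j|,\ N_i,\ \frac1m\sum_r|\gamma_{j,r}|=O(\alpha_t),\qquad\rho_{j,r,i}=O(\alpha_t/\tilde a_i),\qquad\rho_{j,r,i},\ |\gamma_{j,r}|=O(\iota\alpha_t).\tag{6}$$
*For $t\le2/h$, (6) holds without either assumption.*

*Proof.* For $t\le2/h$ we have $ht=O(\alpha_t)$, so (6) is immediate. Let $t>2/h$ be controlled.

At any earlier step with $\Gamma_j\ge\alpha_t$, each clean sample of class $j$ has $g_i\le2e^{-\alpha_t}$. Then $\Delta\Gamma_j\le4\lambda h/(1+ht)$, and such increments sum to at most $4\lambda$. Hence $\Gamma_j\le\alpha_t+O(1)$ up to time $t$. Using the noisy samples gives $\Gamma_j\ge-\alpha_t-O(1)$ in the same way. Whenever $N_i\ge2\alpha_t$ we now have $g_i=O(e^{-\alpha_t})$, so $N_i\le2\alpha_t+O(1)$.

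If $a_i>0$, then $\rho_{\tilde y_i,r,i}\le D_i\le N_i/a_i$. In all cases $\rho_{\tilde y_i,r,i}\le mN_i$. By Lemma B.1(1), $\rho_{-\tilde y_i,r,i}$ cannot increase once it exceeds $\varepsilon$. With Lemma A.1(2), this proves the bounds on $\rho$.

Under the first assumption, $|\gamma_{j,r}|\le\frac\lambda n\sum_iD_i=O(\alpha_t)$. Under the second, clean samples have $D_i\le N_i+2$, so $\gamma_{j,r}\le\frac\lambda n\sum_{i\ \mathrm{clean}}D_i=O(\alpha_t)$. The lower bound on $\Gamma_{-j}$ then gives $\frac1m\sum_r|\gamma_{j,r}|=O(\alpha_t)$. Thus $|\gamma_{j,r}|=O(m\alpha_t)=O(\iota\alpha_t)$.

Since $\alpha_t\le\iota$, all coefficients are $O(\iota^2)$, and $t+1$ is controlled as well. ∎

### B.3 Test Error and Training Loss

Let $T_1=\lceil s_1/h\rceil$, where the small constant $s_1\le1/2$ is fixed before $\varepsilon$.

**Lemma B.3.** *Suppose (6) holds at a time $t\ge T_1$. If all $\gamma_{j,r}\ge c\alpha_t$, then $L^{0-1}\le e^{-c'd/n}$. If all $\gamma_{j,r}\le-c\alpha_t$, then $L^{0-1}\ge1-e^{-c'd/n}$.*

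*Proof.* By (1), the Gram matrix of the patches has norm at most $2\kappa$. So (3), (6) and Lemma A.1(1–2) give
$$K:=\frac1m\sum_{j,r}\|\mathbf w_{j,r}\|=O(\alpha_t\sqrt{n/\kappa}).$$
The function $\phi$ is $K$-Lipschitz. Condition on $y$ and $\chi$. The test patch is Gaussian with covariance at most $\sigma_\xi^2\mathbf I$ and mean of norm at most $\sqrt{2\vartheta\kappa}$. Bounding each filter separately,
$$|\mathbb E\phi(\boldsymbol\xi)|\le K(\sigma_\xi+\sqrt{2\vartheta\kappa})\le c\alpha_t/4.$$
Gaussian concentration gives $|\phi(\boldsymbol\xi)|\le c\alpha_t/2$, except with probability $e^{-c'd/n}$. Since $yf=\Gamma_y+O(\varepsilon)+y\phi(\boldsymbol\xi)$, both claims follow. ∎

**Lemma B.4.** *If $\frac1n\sum_i\big(D_i^{(T^*)}-D_i^{(\lceil T^*/2\rceil)}\big)=O(\iota)$, then training interpolates. This is the case whenever $m\ge\log_2n+C$.*

*Proof.* At some $t^*\in[T^*/2,T^*]$ we have $\frac1n\sum_ig_i=O(\iota/(hT^*))<1/(2n)$. Then every $g_i<1/2$, so every margin is positive. Each loss is $-\log(1-g_i)\le2g_i$. For the last claim, use $D_i\le N_i/a_i$, (6) and Lemma A.1. ∎

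### B.4 First Stage

*Proof of Proposition 4.1.* For $t\le T_1$ we have $g_i=\frac12+O(\varepsilon+s_1)$. Hence, by (5),
$$\gamma_{j,r}^{(t)}\ge\Big(\frac{\lambda(1-2\tau)}4-O(\varepsilon+s_1)\Big)ht,\qquad N_i^{(t)}\le\Big(\frac12+O(\varepsilon+s_1)\Big)ht.\tag{7}$$
For small $s_1$, Lemma B.3 applies at $T_1$, and all clean margins are positive there. If $\lambda(1-2\tau)\ge3$, then each noisy margin is at most $(-\frac14+O(\varepsilon+s_1))hT_1+O(\varepsilon)<0$. ∎

## C. Second Stage Below One Third

*Proof of Theorem 4.2.* Fix a class $j$ and drop its index.

**Step 1: two comparison sequences.** Starting from zero, define
$$\Delta U=(1+B\varepsilon)h\,g(U+\Gamma),\qquad\Delta V=(\tfrac12-B\varepsilon)h\,g(V-\Gamma),\qquad G=\tfrac\lambda2\big[(1-\tau)U-2\tau V\big].$$
Both update maps are increasing in their own variable. For large $B$, Lemma B.1 and induction give $N_i\le U$ for clean $i$, and $N_k\ge V$ for typical noisy $k$, in this class. Consequently
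$$hg_i\ge(1-O(\varepsilon))\Delta U,\qquad hg_k\le(2+O(\varepsilon))\Delta V.$$
The argument that bounded $N_i$ in Proposition B.2 also gives $U,V=O(\alpha_t)$. By Lemma A.1(3), atypical samples have $\frac1n\sum D_k=O(\varepsilon\alpha_t)$. Therefore, for all $s\le t$,
$$H^{(t)}-H^{(s)}\ge G^{(t)}-G^{(s)}-O(\varepsilon\alpha_t).\tag{8}$$

Summing over the clean samples of the class, $\Gamma\le\frac{2\lambda}n\sum_iN_i/a_i\le B'U$ for some $B'\ge1$. So $\Delta U\ge\frac h2e^{-(1+B')U}$, which implies $\Delta e^{(1+B')U}\ge h$. Thus $U\ge c\alpha_t$.

**Step 2: induction on time.** By (7), there is $t_0=O(\varepsilon/h)$ such that all signal coefficients exceed $\varepsilon$ on $[t_0,T_1]$. Let $t\ge T_1$, and assume that they all exceed $\varepsilon$ on $[t_0,t)$. By Lemma B.1(3), both $\gamma_{j,r}$ and $\Gamma$ equal $H+O(\varepsilon)$ up to time $t$.

Let $s\le t$ be the last time at which $V\le U+2\Gamma$. It exists because the inequality holds at time zero. At time $s$, (8) gives
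$$H\ge\tfrac\lambda2\big[(1-3\tau)U-4\tau H\big]-O(\varepsilon(1+\alpha_t)).$$
Equivalently,
$$H\ge c_1U-O(\varepsilon(1+\alpha_t)),\qquad c_1=\frac{\lambda(1-3\tau)}{2+4\lambda\tau}>0.\tag{9}$$
At times in $(s,t]$ we have $V-\Gamma>U+\Gamma$, so $2\Delta V\le\Delta U$. At these times $\Delta G\ge\frac\lambda2(1-2\tau)\Delta U\ge c_1\Delta U$. The single step from $s$ costs $O(h)$. By (8), inequality (9) therefore holds at time $t$ too.

Since $U\ge c\alpha_t$ and $\alpha_t\ge\log(1+s_1)$, we get $\gamma^{(t)}_{j,r}\ge c\alpha_t>\varepsilon$. The same argument applies to the other class, which closes the induction. Lemmas B.3 and B.4 finish the proof. ∎

## D. Second Stage in the Faint-Feature Model

### D.1 Opening and Locking Gates

Define
$$q=\frac{n\vartheta\|\mathbf v\|^2}{\kappa}=\Theta\Big(\frac{n\iota^2}{\sqrt d}\Big),\qquad\Lambda_{j,r}=\frac1n\sum_{k:\tilde y_k=j}\omega_k\rho_{j,r,k}.$$
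Condition 4.1 gives $h\le\beta\le\varepsilon q$ and $3q\le\iota^{-2}$.

**Lemma D.1.** *Fix a constant $c_2>0$, and suppose (6) holds up to time $t$. Let $j=\tilde y_i$. If $z_{j,r,i}<0$ at all times before $t$ and $\Lambda^{(t)}_{j,r}\ge c_2\alpha_t$, then*
$$\omega_i\big(z^{(t)}_{j,r,i}-z^{(0)}_{j,r,i}\big)\ge q\,(c_2\alpha_t/2-3\beta).$$
*In particular, if $i$ is noisy and the gate is locked, it is still negative at time $t$. If $i$ is clean and $\alpha_t>8\varepsilon/c_2$, the gate is positive at time $t$.*

*Proof.* First consider $k$ with $\tilde y_k=-j$. If $\rho_{j,r,k}^{(t)}>0$, take the last time before $t$ with $z_{j,r,k}\ge0$. At that time, (1), (3) and (6) give
$$0\le\beta-\rho_{j,r,k}/2+O(n\iota^3\alpha_t/\sqrt d).$$
One more step adds at most $h\le\beta$. So $\rho^{(t)}_{j,r,k}\le3\beta+\varepsilon\alpha_t$.

For $k$ with $\tilde y_k=j$, we have $\chi_i\chi_k=\omega_i\omega_k$ in both versions of the model. Also $\rho^{(t)}_{j,r,i}=0$. Take the inner product of (3) with $\boldsymbol\xi_i$, and use Lemma A.1(4) and (6):
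$$\big|z^{(t)}_{j,r,i}-z^{(0)}_{j,r,i}-q\omega_i\Lambda^{(t)}_{j,r}\big|\le q(3\beta+\varepsilon\alpha_t)+O\big(n\iota\alpha_t\sqrt{\iota/d}\big)+O\big(\iota^2\alpha_t\sqrt{n/d}\big).$$
The last two terms are $O(q\alpha_t(\iota^{-1/2}+n^{-1/2}))$. This proves the inequality. The two consequences follow from $3q\beta\le\beta/\iota^2$ and $\beta\le\varepsilon q\le\varepsilon$. ∎

We first apply the lemma for $t\le T_1$, where (6) is automatic. As long as the locked gates of noisy samples are negative, Lemma A.1(5) gives
$$\Delta\Lambda_{j,r}\ge h\big[(1-2\tau)/8-O(\varepsilon+s_1)\big]\ge h(1-2\tau)/10$$
for small $s_1$. Since $ht\ge\alpha_t$, induction with Lemma D.1 shows two things:

- Locked gates of noisy samples are negative up to time $T_1$.
- All gates of clean samples become nonnegative before a time $t_0=O(\varepsilon/h)$.

So Proposition B.2 applies in both Theorems 4.3 and 4.4. By Lemma B.1(4), all gates of clean samples are positive on $[t_0,T^*]$.

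### D.2 Comparing Margins

Fix one clean sample $i_j$ in each class, and write $U_j=N_{i_j}$ and $u_j=U_j+\Gamma_j$.

**Lemma D.2.** *For all $t\le T^*$:*

1. *$u_j\ge-O(1)$. For clean $i$ in class $j$, each of $N_i$, $D_i$ and $\rho_{j,r,i}$ equals $U_j+O(\varepsilon)$.*
2. *$g(u_j)\ge c/(1+ht)$. Hence $U_j\ge c\alpha_t-O(\varepsilon)$.*
3. *For noisy $k$ in class $j$ with $a_k>0$, we have $M_k\ge u_j-2\log(1/a_k)-O(1)$. Hence $g_k=O(a_k^{-2})\,g(u_j)$.*

*Proof.* All coefficients are $O(\varepsilon)$ up to time $t_0$, so consider later times. Then $\Delta N_i=hg_i$ for clean $i$.

(1) If $u_j\le-B$, then $\Gamma_j\le-B$, and the noisy samples of class $j$ have $g_k\le2e^{-B}$. Thus $\Delta u_j\ge h(\frac14-4\lambda e^{-B})>0$ for large $B$. Next, let $i,i'$ be clean samples of class $j$. If $N_i-N_{i'}\ge B\varepsilon$, then $g_i\le g_{i'}$ by Lemma B.1(2), so the difference cannot grow. The barrier argument applies in both cases. Finally, $N_i$, $D_i$ and $\rho_{j,r,i}$ have equal increments after $t_0$.

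(2) By item 1, $\Delta\Gamma_j\le4\lambda hg(u_j)$. So $\Delta u_j\le O(h)g(u_j)$ and $\Delta e^{u_j}\le O(h)$. This bounds $g(u_j)$ from below, and summing over time bounds $U_j$.

(3) We have
$$\Delta M_k\ge h\big[a_kg(M_k)/2-4\lambda g(u_j)\big].$$
If $M_k\le-\log(B/a_k)$, then $u_j\ge\Gamma_j\ge\log(B/a_k)$. The right side is then nonnegative, provided $B\ge\max(1,16\lambda)$. Hence $e^{-M_k}=O(1/a_k)$, which gives $g(M_k)\ge ca_ke^{-M_k}$. Consequently
$$\Delta(u_j-M_k)\le h\big[O(e^{-u_j})-ca_k^2e^{-M_k}\big].$$
This is negative once $e^{u_j-M_k}\ge B'/a_k^2$, and the barrier argument applies. ∎

### D.3 Proof of Theorem 4.3

Let $T_2=\lceil S/h\rceil$, where the constant $S\ge1$ is chosen in Step 2, before $\varepsilon$. We use induction on $t\ge T_1$. The hypothesis is that locked gates of noisy samples are negative at all times before $t$. Steps 1–4 concern times up to $t$.

Under this hypothesis, each typical noisy sample has $\Delta N_k=(\frac12\pm\varepsilon)hg_k$ at every step before $t$. So $D_k=2N_k+O(\varepsilon\alpha)$. Atypical samples number at most $\varepsilon n$ and have $\frac1n\sum D_k=O(\varepsilon\alpha)$.

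**Step 1: the two classes move together until $T_2$.** Starting from zero, define
$$\Delta\bar U=hg(\bar U+\bar\Gamma),\qquad\Delta\bar V=\tfrac h2g(\bar V-\bar\Gamma),\qquad\bar\Gamma=\tfrac\lambda2\big[(1-\tau)\bar U-2\tau\bar V\big].$$
Let $E$ be the maximum of $|N_i-\bar U|$ over clean $i$, of $|N_k-\bar V|$ over typical noisy $k$, and of $|\gamma_{j,r}-\bar\Gamma|$ over all filters.

Since $\sigma(x)-\sigma(-x)=x$, we have $\Gamma_j=\bar\Gamma+O(E+\varepsilon)$. It follows that $hA_j=\Delta\bar\Gamma+O(h(E+\varepsilon))$ for both classes. Each $\Delta\gamma_{j,r}$ is a convex combination of these two numbers, so $\Delta E\le O(h(E+\varepsilon))$ after $t_0$. This holds even while filters change sign. Also $E=O(\varepsilon)$ up to $t_0$. By the discrete Grönwall inequality, up to time $T_2$,
$$E\le\varepsilon',\qquad|H_j-\bar\Gamma|\le\varepsilon',\qquad\text{where }\varepsilon'=\varepsilon e^{O(S)}.$$
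Note that $\varepsilon'$ can be made arbitrarily small by the choice of $\varepsilon$.

If $\bar V>\bar U$, then $\bar\Gamma<0$ because $2\tau>1-\tau$. In that case $\Delta\bar V<\Delta\bar U$. Hence $\bar V\le\bar U+h$ at all times. Up to $T_2$, this gives
$$N_k\le U_j+O(\varepsilon')\quad\text{for every typical noisy }k\text{ and both }j.\tag{10}$$

**Step 2: noisy samples outweigh clean ones.** By Lemma D.2(3), typical noisy samples of class $j$ satisfy $N_k\ge U_j+2\Gamma_j-O(1)$. Therefore
$$H_j=\frac\lambda n\sum_{i:y_i=j}\omega_iD_i\le\frac\lambda2\big[(1-3\tau)U_j-4\tau\Gamma_j\big]+O(1+\varepsilon\alpha).$$
Since $\tau>1/3$, Lemma D.2(2) yields
$$|\Gamma_j-H_j|\le1\quad\Longrightarrow\quad\Gamma_j\le-c_3\alpha+B_3,\tag{11}$$
with $c_3,B_3>0$ independent of $S$. Choose $S$ so that $c_3\log(1+S)\ge2(B_3+1)$.

**Step 3: the signal stays reversed.** Let $T_2\le s\le t$, and suppose all signal coefficients are at most $-1$ on $[T_2,s)$. By Lemma B.1(3), $\gamma_{-j,r}-H_j$ is constant on $[T_2,s]$. By Step 1 it is $O(\varepsilon')$.

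We also have $\Gamma_j=H_j+O(\varepsilon')$ at time $s$. For $s=T_2$ this is Step 1. For $s>T_2$ it holds because all signal coefficients are negative. Now (11) gives
$$\gamma^{(s)}_{-j,r}\le-c_3\alpha_s+B_3+1\le-c_3\alpha_s/2\le-1.\tag{12}$$
By induction on $s$, (12) holds on $[T_2,t]$.

**Step 4: locked gates stay negative.** From $T_2$ on, both $\Gamma_j$ are negative. If a typical noisy sample of either class has $N_k\ge U_j$, then $M_k\ge u_j$, and so $\Delta N_k\le\Delta U_j$. Thus (10) holds up to time $t$.

Using (10), $\rho_{j,r,k}\le D_k$, Lemma A.1(5) and Lemma D.2, we obtain
$$\Lambda^{(t)}_{j,r}\ge\frac{1-\tau}2U_j-\frac\tau4\cdot2U_j-O(\varepsilon'(1+\alpha_t))=\frac{1-2\tau}2U_j-O(\varepsilon'(1+\alpha_t))\ge c\alpha_t.$$
By Lemma D.1, locked gates of noisy samples are negative at time $t$. This closes the induction on $t$.

The theorem follows from (12) and Lemmas B.3 and B.4. ∎

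### D.4 Proof of Theorem 4.4

We choose $\tau_0$ after the other constants in this proof, and before $\varepsilon$.

**Step 1: dead samples are never memorized.** For $t\ge T_1$, Lemma D.2, (6) and Lemma A.1(6) give
$$\Lambda_{j,r}\ge c\alpha_t-O(\tau)\alpha_t\ge c\alpha_t/2.$$
By Lemma D.1, locked gates of noisy samples stay negative up to $T^*$. So every dead sample has $N_k=0$.

**Step 2: dead samples take over.** Fix a class and drop its index. The sum $\frac1n\sum g_i$ over this class splits as follows.

- Clean samples contribute $(\frac12+O(\varepsilon+\tau))\,g(u)$.
- Noisy samples with $a_k>0$ contribute $O(\tau)\,g(u)$, by Lemmas D.2(3) and A.1(6).
- Noisy samples with $a_k=0$ contribute $(1+O(\varepsilon))\,p\,g(-\Gamma)$, by Step 1 and Lemma A.1(6).

Put $R=2p\,g(-\Gamma)/g(u)$. Then
$$A=\tfrac\lambda2\,g(u)\big[1-R+O(\varepsilon+\tau)(1+R)\big].\tag{13}$$

By Lemma D.2(1), $\log g$ has slope at most $-c_0$ on $[u,\infty)$ for a constant $c_0>0$. It is also decreasing and 1-Lipschitz everywhere. Therefore
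$$\Delta\log R\ge c_0\Delta U-2\max(-\Delta\Gamma,0).$$
Set $c_4=\min(1,c_0/(32\lambda))$. If $R\le1+3c_4$, then (13) gives $A\ge-2\lambda c_4g(u)$. For $t\ge t_0$ we then have
$$\Delta\log R\ge hg(u)\Big(\frac{c_0}2-8\lambda c_4\Big)\ge\frac{ch}{1+ht}.$$

At time $t_0$ we have $R\ge p\ge\tau2^{-m}/8$. So, in each class, $R$ exceeds $1+3c_4$ at some time before a time $t_1$ with $\alpha_{t_1}=O(\log(2^m/\tau))$. The increments of $\log R$ are $O(h)$, so the barrier argument gives $R\ge1+2c_4$ from then on. By (13) and Lemma D.2(2),
$$A_1,\ A_{-1}\le-\frac c{1+ht}\qquad\text{for }t_1\le t\le T^*.$$

**Step 3: every filter reverses.** At time $t_1$ we have $\gamma_{j,r}\le\frac\lambda n\sum_{i\ \mathrm{clean}}D_i=O(\alpha_{t_1})$. By (5),
$$\gamma^{(t)}_{j,r}\le O(\alpha_{t_1})-c(\alpha_t-\alpha_{t_1})\le-c\alpha_t/2$$
whenever $ht\ge(2^m/\tau)^B$ for a large constant $B$. Lemma B.3 now gives (4).

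Since $2^m/\tau\le n$, this range of times contains $[T^*/2,T^*]$. On that interval $hA_j=\Delta\gamma_{-j,r}$ for every $r$. Averaging over $r$ and using (6) gives $\big|\sum_thA_j\big|=O(\iota)$, with the sum taken over that interval. The clean samples contribute $O(\iota)$ to this sum, so the noisy samples do too. By Lemma B.4, training interpolates. ∎
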